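# Exact Linear Rates of Deterministic η-Proximal Methods for Strongly Monotone Mixed Variational-Like Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how fast a deterministic method can solve a strongly monotone mixed variational-like inequality in an infinite-dimensional Hilbert space, when only evaluations of the η-proximal mapping are counted. For a known linear kernel η, a convex function and any closed interval of proximal parameters, we give a formula for the rate. An explicit algorithm attains it for every Lipschitz, strongly η-monotone operator. No method improves it when the operator and the kernel consist of infinitely many copies of two given matrices. For methods that see η only through the proximal mapping, we find the exact rate in two further cases: general kernels satisfying an angle condition, and linear kernels with a convex function, a scalar operator and small parameters. In the first case the best contraction factor of Fang's proximal-projection method can be improved, but cannot be halved.

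**Keywords** mixed variational-like inequalities; η-proximal mappings; lower complexity bounds; optimal linear rates; Peaceman–Rachford splitting.

**MR(2020) Subject Classification** 47J20; 47J25; 65K15; 90C60

## 1. Introduction

A variational-like inequality replaces the difference $y-x$ by a kernel $\eta(y,x)$. Its basic computational tool is the η-proximal mapping $J_\rho$ of Lee, Ansari and Yao [2]. If the kernel is $\sigma$-strongly monotone and $\delta$-Lipschitz, then $J_\rho$ has Lipschitz constant $\tau=\delta/\sigma$.

Fang [1] used this fact to prove convergence of a three-step proximal-projection method. For a single $m$-strongly monotone, $\mu$-Lipschitz operator $F$, the contraction factor [1, (4.11)] reduces to
$$\tau\sqrt{1-2m\rho+\mu^2\rho^2}\tag{1.1}$$
per evaluation of $J_\rho$. We ask how far any method can lower this factor. We also ask what is possible for small $\rho$, where (1.1) exceeds 1 whenever $\tau>1$.

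Several exact results are known for the usual kernel. Drori and Taylor [3] proved that the rate $1-\kappa^{-1/2}$ of the triple momentum method [4] is optimal for smooth strongly convex minimization with condition number $\kappa$. Upadhyaya et al. [5] extended this to composite problems, with gradient evaluations counted. Exact proximal complexities were found by Jang, Das Gupta and Ryu [6] for one convex function, and by Park and Ryu [7] for one monotone operator. Linear rates of Peaceman–Rachford splitting were obtained in [8] and made tight for that method in [9]. Resolvents with nonsymmetric kernels appear in [10], but we know of no published exact complexity result for them.

In this paper we first treat a known linear kernel. Theorem 4.1 gives an attainable rate for each operator, kernel and parameter interval, and proves it optimal for all blockwise linear data. Theorems 4.2 and 4.3 concern methods which, like Fang's, access the kernel only through $J_\rho$. We then call the kernel hidden. Put
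$$\alpha=\arccos(\sigma/\delta),\qquad \theta=\arccos(m/\mu),\qquad \beta=1-2\alpha/\pi .$$
The optimal worst-case rates $r$ of deterministic methods, with computations involving only $F$ free of charge, include the following.

| Data | Known linear kernel | Hidden kernel |
|---|---|---|
| $0<\theta<\pi/2-\alpha$, all parameters allowed | $r=\dfrac{\sin(\theta/2)}{\cos(\alpha+\theta/2)}$ | $r=\dfrac{1+\sin\alpha}{\cos\alpha}\tan\dfrac\theta2$ |
| $F=mI$, parameters at most $\rho<1/m$ | $r^2+\dfrac{2r}{\tau}\sqrt{m\rho}+m\rho=1$ | $(1-r)^{1+\beta}(1+r)^{1-\beta}=m\rho$ |

The upper right entry allows nonlinear kernels and nonconvex functions, as [1] does. The other entries concern linear kernels and convex functions. For $\tau=1$ the second row gives $1-\sqrt{m\rho}$, the rate of [3, 4] with $\kappa=1/(m\rho)$.

## 2. Preliminaries

Let $H$ be a separable infinite-dimensional real Hilbert space. The problem of [1] is to find $x$ such that
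$$\langle T(x)-A(x),\eta(y,g(x))\rangle+\varphi(y)-\varphi(g(x))\ge0,\quad\forall y\in H.\tag{2.1}$$
For $x\in\operatorname{dom}\varphi$, write $q\in\partial_\eta\varphi(x)$ if $\langle q,\eta(y,x)\rangle\le\varphi(y)-\varphi(x)$ for all $y$.

The hypotheses of [1, Theorem 4.1] make $I-g$ a strict contraction, so $g$ is a bi-Lipschitz bijection. Taking $g(x)$ as the unknown and $F=(T-A)\circ g^{-1}$, we obtain
$$-Fx\in\partial_\eta\varphi(x).\tag{2.2}$$
Every problem below has a unique solution $x^*$, and we put $q^*=-Fx^*$. In [1] the solution is also assumed to be fixed by a nonexpansive map $S:K\to K$. Our algorithms do not need $S$, and our lower bounds apply to that problem with $S=I$ and $K=H$.

**Definition 2.1** *A kernel with constants $0<\sigma\le\delta$ is a map $\eta:H\times H\to H$ such that*
$$\eta(x,y)=-\eta(y,x),\quad \langle x-y,\eta(x,y)\rangle\ge\sigma\|x-y\|^2,\quad\|\eta(x,y)\|\le\delta\|x-y\|.$$
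*It is linear if $\eta(y,x)=B(y-x)$ for a linear operator $B$. A pair $(\eta,\varphi)$ is admissible if $I+\rho\partial_\eta\varphi$ is onto for every $\rho>0$.*

For an admissible pair, $J_\rho=(I+\rho\partial_\eta\varphi)^{-1}$ is single-valued and $\tau$-Lipschitz [2].

Below, "convex" means proper, convex and lower semicontinuous. For a linear kernel put $a(u,v)=\langle u,Bv\rangle$. If $\varphi$ is convex, then $\partial_\eta\varphi=(B^*)^{-1}\partial\varphi$. The sum of $\partial\varphi$ and a Lipschitz strongly monotone operator takes every value exactly once [11]. Hence such a pair is admissible, and (2.2) has a unique solution if $F$ is Lipschitz and, for some $\varepsilon>0$,
$$a(Fx-Fy,x-y)\ge\varepsilon\|x-y\|^2,\quad\forall x,y\in H.\tag{2.3}$$
The estimates (4.7)–(4.11) of [1] give $I-\rho F$ a Lipschitz constant below $1/\tau$. So for linear kernels, (2.3) follows from the hypotheses of [1, Theorem 4.1].

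Fix a nonempty parameter set $\Lambda=[\rho_-,\rho_+]\cap(0,\infty)$, where $0\le\rho_-\le\rho_+\le\infty$.

**Definition 2.2** *A method with $n$ calls chooses $y_k\in H$ and $\rho_k\in\Lambda$, receives $J_{\rho_k}(y_k)$ for $k=1,\dots,n$, and returns $\hat x\in H$. Each choice is an arbitrary deterministic function of $F,\sigma,\delta$ and the earlier answers. The kernel is known if the choices may also depend on $\eta$, and hidden otherwise.*

*A class of problems has optimal rate $r$ if there are $c,C>0$ such that, for every $n\ge2$:*

*(i) some method with $n$ calls has $\|\hat x-x^*\|\le Cr^n\|x^*\|$ on the whole class;*

*(ii) every method with $n$ calls has $\|\hat x-x^*\|\ge cr^n\|x^*\|>0$ on some problem of the class.*

Thus the initial error is measured from the origin. In the lemmas that follow, the kernel is linear.

**Lemma 2.1** *Put $B_0=(B+B^*)/2$, $W=B^{-1}B^*$ and $N(x)=\langle Bx,B_0^{-1}Bx\rangle$. Then*
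$$\sqrt{N(x)}=\max_{a(w,w)=1}a(w,x),\qquad N(x)\le\delta\tau\|x\|^2,\tag{2.4}$$
$$N(z+sq)-N(z-sWq)=4s\,a(q,z).\tag{2.5}$$

**Proof** The formula in (2.4) is the Cauchy–Schwarz inequality for $B_0$, and the bound follows from $B_0\ge\sigma I$. The vectors $B(z+sq)$ and $B(z-sWq)$ have difference $2sB_0q$ and sum $2Bz+s(B-B^*)q$. This gives (2.5). □

The next lemma contains a form of the weighted off-by-one inequality of [12], together with its dual.

**Lemma 2.2** *Let $q_k\in\partial_\eta\varphi(x_k)$ and $q^*\in\partial_\eta\varphi(x^*)$. Put $X_k=x_k-x^*$, $G_k=q_k-q^*$ and*
$$D_k=\varphi(x_k)-\varphi(x^*)-a(q^*,X_k),\qquad \tilde D_k=\varphi(x^*)-\varphi(x_k)+a(q_k,X_k).$$
*Then $D_k,\tilde D_k\ge0$, $D_k+\tilde D_k=a(G_k,X_k)$, and for $0\le t\le1$,*
$$a(G_k,X_k-tX_{k-1})\ge D_k-tD_{k-1},\qquad a(G_k-tG_{k-1},X_k)\ge\tilde D_k-t\tilde D_{k-1}.\tag{2.6}$$

**Proof** The first assertions are immediate and give (2.6) for $t=0$. For $t=1$, the two inequalities are the subgradient inequalities between $x_k$ and $x_{k-1}$. Both sides are affine in $t$. □

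For $0<\nu<1$ let $P_\nu(z)=\big(\frac{1+z}{1-z}\big)^\nu$. This function belongs to the Hardy space $H^1$ of the disc. Its Fourier coefficients therefore vanish at negative indices and equal its Taylor coefficients otherwise. Its boundary values have argument $\pm\nu\pi/2$.

**Lemma 2.3** *Let $\sigma<\delta$ and $P_\beta(z)=\sum_{k\ge0}b_kz^k$. If $u_k\in H$ and $\sum_{k\in\mathbb Z}\|u_k\|<\infty$, then*
$$\sum_k\sum_{j\le k}b_{k-j}\,a(u_k,u_j)\ge0.$$

**Proof** Put $u(t)=\sum u_ke^{ikt}$ in the complexification of $H$. The double sum is real and equals
$$\frac1{2\pi}\int_{-\pi}^{\pi}P_\beta(e^{it})\langle Bu(t),u(t)\rangle\,dt .$$
The inner product has real part at least $\sigma\|u(t)\|^2$ and modulus at most $\delta\|u(t)\|^2$. Its argument thus lies in $[-\alpha,\alpha]$. Since $\alpha+\beta\pi/2=\pi/2$, the integrand has nonnegative real part. □

For the lower bounds take $H=\ell^2(V)=\ell^2\otimes V$, with $V$ a finite-dimensional Euclidean space. Let $E_k$ consist of the sequences supported on the first $k$ blocks, with $E_0=\{0\}$. An operator is *blockwise* if it applies the same linear map of $V$ to every block. We call $(B,\varphi)$ a *chain* if $\varphi$ is convex and
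$$J_\rho(E_{k-1})\subset E_k\quad\text{for all }k\ge1,\ \rho\in\Lambda .$$
The following is the resisting oracle argument of Nemirovsky and Yudin [13], adapted to kernels.

**Lemma 2.4** *Let $F$ be blockwise, let $(B,\varphi)$ be a chain, and let $x^*$ solve (2.2). For every hidden-kernel method with $n$ calls there is a problem with the same $F$, a linear kernel with the same constants and a convex function, which has a solution $\bar x$ with*
$$\|\bar x\|=\|x^*\|,\qquad\|\hat x-\bar x\|\ge\operatorname{dist}(x^*,E_n).$$
*If $B$ is blockwise, the kernel can be kept equal to $B$, and the conclusion also holds for known-kernel methods.*

**Proof** An orthonormal sequence $(u_j)$ in $\ell^2$ defines an isometry $Ux=\sum u_j\otimes x_j$. Both $U$ and $U^*$ commute with blockwise operators. Put $\varphi^U=\varphi\circ U^*$. Put $B^U=B$ if $B$ is blockwise, and $B^U=UBU^*+\sigma(I-UU^*)$ otherwise. In both cases $B^U$ has constants $\sigma,\delta$ and $U^*B^U=BU^*$.

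It follows that if $q\in\partial_\eta\varphi(U^*x)$, then $Uq$ is an η-subgradient of the new pair at $x$. So $\bar x=Ux^*$ solves the new problem, whose proximal mapping is
$$J^U_\rho(y)=y+U\big(J_\rho(U^*y)-U^*y\big).$$

The condition $(U^*y)_j=0$ imposes finitely many linear constraints on $u_j$. When the method presents $y_k$, choose $u_k$ orthogonal to $u_1,\dots,u_{k-1}$ and satisfying these constraints for $y_1,\dots,y_k$. All later $u_j$ will satisfy them too. Then $U^*y_k\in E_{k-1}$, so by the chain property the answer depends only on $u_1,\dots,u_k$.

Finally choose the $u_j$ with $j>n$ to satisfy the constraints for $\hat x$ as well. Then $U^*\hat x\in E_n$, and $\|\hat x-Ux^*\|\ge\|U^*\hat x-x^*\|$. □

All our hard problems come from one construction.

**Lemma 2.5** *Let $x^*,q^*\in H$ and $q_k\in E_k$, with $G_k=q_k-q^*\to0$. Put $h_k=-a(G_k,x^*)$. Suppose that for all $k\ge1$ and $\rho\in\Lambda$,*
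$$a(G_k,v)=0\quad(v\in E_{k-1}),\qquad h_k-h_{k+1}\ge\max\{0,\ \rho\,a(G_k,q_k)\}.\tag{2.7}$$
*Let $\varphi(x)=a(q^*,x)+\sup_{j\ge1}a(G_j,x-x^*)$. Then $(B,\varphi)$ is a chain and $q^*\in\partial_\eta\varphi(x^*)$.*

**Proof** Put $\ell_j(x)=a(G_j,x-x^*)$. Since $G_j\to0$, the function $\sup_j\ell_j$ is convex, Lipschitz and nonnegative. It vanishes at $x^*$, so $q^*\in\partial_\eta\varphi(x^*)$.

Let $y\in E_{k-1}$ and $\rho\in\Lambda$. Let $x$ be the η-proximal point of $y$ for $\varphi_k=a(q^*,\cdot)+\max_{j\le k}\ell_j$. The affine pieces of $\varphi_k$ have linear parts $a(q_j,\cdot)$. Hence
$$x=y-\rho\sum_{j\le k}t_jq_j\in E_k$$
for some $t_j\ge0$ with sum 1. By (2.7), for every $j>k$,
$$\ell_k(x)=h_k-\rho t_k\,a(G_k,q_k)\ge h_{k+1}\ge h_j=\ell_j(x).$$
Thus $\varphi(x)=\varphi_k(x)$. As $\varphi\ge\varphi_k$, we get $\partial_\eta\varphi_k(x)\subset\partial_\eta\varphi(x)$, and so $x=J_\rho(y)$. □

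## 3. Algorithms

In Algorithms 3.1 and 3.3, a call at $y_k$ produces
$$x_k=J_\rho(y_k),\qquad q_k=(y_k-x_k)/\rho\in\partial_\eta\varphi(x_k).$$

The first algorithm uses a known linear kernel. It is a Peaceman–Rachford scheme [8] with the reflection modified according to (2.5). An extrapolation, in the spirit of [4, 14], imitates a parameter $s$ that may lie outside $\Lambda$.

**Algorithm 3.1** Fix $s>0$ and let $\rho$ be the point of $\Lambda$ nearest to $s$. Put $c=\min\{1,\rho/s\}$ and $d=\min\{1,s/\rho\}$. Start with $y_1=-\rho F(0)$ and $v_1=0$. For $k=2,\dots,n$ compute
$$y_k=(1-c)x_{k-1}+\rho(1-d)q_{k-1}+c(v_{k-1}-sFv_{k-1}),\tag{3.1}$$
$$z_k=x_{k-1}+\frac{x_k-x_{k-1}}c,\qquad p_k=q_{k-1}+\frac{q_k-q_{k-1}}d,\tag{3.2}$$
and find $v_k$ from
$$v_k+sWFv_k=z_k-sWp_k.\tag{3.3}$$
Return $v_n$.

Equation (3.3) does not involve $\varphi$. It has a unique solution when $F$ is Lipschitz and satisfies (2.3), because $B+sB^*F$ is then Lipschitz and strongly monotone.

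The next two algorithms work with a hidden kernel. The first is ordinary Peaceman–Rachford splitting.

**Algorithm 3.2** Let $s=1/\mu$ and $v_0=0$. For $k=1,\dots,n$ find $v_k$ from
$$v_k+sFv_k=(2J_s-I)(v_{k-1}-sFv_{k-1}).$$
Return $v_n$.

**Algorithm 3.3** Let $F=mI$, $0<m\rho<1$, $\sigma<\delta$ and $n\ge2$. Let $r\in(0,1)$ solve
$$(1-r)^{1+\beta}(1+r)^{1-\beta}=m\rho.\tag{3.4}$$
Starting from $x_0=0$, with $b_k$ as in Lemma 2.3, use
$$y_k=r^2x_{k-1}-\rho\sum_{j=1}^{k-1}b_{k-j}r^{k-j}q_j\quad(1\le k<n),\qquad y_n=(1-m\rho)x_{n-1}.$$
Return $-q_n/m$.

The left side of (3.4) equals $(1-r^2)/P_\beta(r)$. It decreases strictly from 1 to 0, so $r$ is well defined.

**Remark 3.1** Up to scaling, the $b_k$ are the weights of the fractional trapezoidal rule [15]. Conformal maps are a classical tool for accelerating linear iterations [16], and algorithm design by analytic interpolation appears in [17]. Here $J_\rho$ is nonlinear, and Lemmas 2.2 and 2.3 take the place of spectral arguments.

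## 4. Main results

For $x\ne y$ write $\Delta x=x-y$ and $\Delta F=Fx-Fy$. For a linear kernel and a Lipschitz $F$ satisfying (2.3), define
$$\omega(s)=\sup_{x\ne y}\frac{N(\Delta x+sW\Delta F)}{4s\,a(\Delta F,\Delta x)}=1+\sup_{x\ne y}\frac{N(\Delta x-s\Delta F)}{4s\,a(\Delta F,\Delta x)}.\tag{4.1}$$
The two expressions agree by (2.5). Put
$$\Omega(s)=\max\Big\{\omega(s),\ \frac s{\rho_+},\ \frac{\rho_-}s\Big\},\qquad r(s)=\sqrt{1-1/\Omega(s)}.\tag{4.2}$$

**Theorem 4.1** *Let $B$ be a known linear kernel, and let $F$ be Lipschitz and satisfy (2.3).*

*(i) For every $s>0$ and every convex $\varphi$, Algorithm 3.1 satisfies*
$$\|v_n-x^*\|\le C\,r(s)^{n-1}\|x^*\|,$$
*where $C$ depends only on $\sigma,\delta,\varepsilon,s,\rho$ and the Lipschitz constant of $F$.*

*(ii) Suppose that $B$ and $F$ are blockwise. Then $r=\min_{s>0}r(s)$ exists. If $r>0$, then for every method with $n$ calls there is a convex $\varphi$ such that*
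$$\|\hat x-x^*\|\ge r^n\|x^*\|>0.$$
*Hence $r$ is the optimal rate over convex $\varphi$ for these $B$ and $F$.*

**Proof** (i) Write $r=r(s)$. By (4.1) and (2.5),
$$N(\Delta x-s\Delta F)\le r^2N(\Delta x+sW\Delta F).\tag{4.3}$$
Since $cs/d=\rho$, equations (3.1) and (3.2) give
$$z_k+sp_k=v_{k-1}-sFv_{k-1}.\tag{4.4}$$
At least one of $c,d$ equals 1, and both are at least $1/\Omega(s)=1-r^2$. Put $\Phi_k=D_k/c$ if $d=1$, and $\Phi_k=\tilde D_k/d$ otherwise. Lemma 2.2, with $t=1-c$ or $t=1-d$ respectively, yields
$$a(p_k-q^*,z_k-x^*)\ge\Phi_k-r^2\Phi_{k-1}.\tag{4.5}$$

Let $M_k=N\big(v_k-x^*+sW(Fv_k-Fx^*)\big)$. From (3.3), (2.5) and (4.4),
$$\begin{aligned}M_k&=N\big(z_k-x^*-sW(p_k-q^*)\big)\\&=N\big(v_{k-1}-x^*-s(Fv_{k-1}-Fx^*)\big)-4s\,a(p_k-q^*,z_k-x^*).\end{aligned}$$
By (4.3) and (4.5), we obtain
$$M_k+4s\Phi_k\le r^2(M_{k-1}+4s\Phi_{k-1}),\qquad k\ge2.$$

Identity (2.5) also gives
$$M_n\ge4s\varepsilon\|v_n-x^*\|^2,\qquad 4\rho(D_1+\tilde D_1)\le N(X_1+\rho G_1).$$
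Since $v_1=0$ and $X_1+\rho G_1=-x^*+\rho(Fx^*-F(0))$, both $M_1$ and $\Phi_1$ are at most a constant times $\|x^*\|^2$. This proves (i).

(ii) We use the same letters for the operators on $V$. Let $\mathcal K\subset\mathbb R^2$ be the convex hull of the compact set of pairs
$$(C_1,C_2)=\big(a(w,v),\,a(Fv,w)\big),\qquad v,w\in V,\quad a(Fv,v)=a(w,w)=1.\tag{4.6}$$
Since $a(w,WFv)=a(Fv,w)$, formula (2.4) shows that
$$\sqrt{\omega(s)}=\max_{(C_1,C_2)\in\mathcal K}\frac{C_1+sC_2}{2\sqrt s}.\tag{4.7}$$
Each point of $\mathcal K$ is a convex combination of three pairs (4.6), with weights $t_i$. It is realized on $V^3$ by $v=(\sqrt{t_i}\,v_i)$ and $w=(\sqrt{t_i}\,w_i)$. Regrouping the blocks in threes, we may assume that every point of $\mathcal K$ has the form (4.6).

By (4.7), $\omega$ is continuous and tends to infinity at $0$ and at $\infty$. So $\Omega(\cdot)$ has a minimizer $s$; denote the minimum by $\Omega$. We have $\omega(s)=\Omega$. Otherwise $\Omega>\omega(s)\ge1$, so $s\notin\Lambda$, and moving $s$ slightly towards $\Lambda$ would lower $\Omega(s)$.

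The maximizers in (4.7) therefore form a compact convex set on the line
$$C_1+sC_2=2\sqrt{s\Omega}.$$
The derivative in $s$ of the fraction in (4.7) has the sign of $sC_2-C_1$. If this is negative at all maximizers, then by compactness $\omega(s')<\Omega$ for $s'$ slightly larger than $s$. Minimality then forces $s/\rho_+=\Omega$. The case of a positive sign is symmetric. If neither case holds, the sign vanishes at some maximizer, by convexity. Thus there is a maximizer satisfying one of the following:

(a) $C_1=sC_2$;

(b) $C_1>sC_2$ and $\rho_+=s/\Omega$;

(c) $C_1<sC_2$ and $\rho_-=s\Omega$.

Let $v,w$ realize this maximizer.

*Cases (a) and (b).* Put $\lambda=\sqrt{\Omega/s}$ and
$$e=\frac{C_1}{\sqrt{s\Omega}}-1=1-\frac{sC_2}{\sqrt{s\Omega}}\ge0 .$$
Define
$$x^*=(r^jv)_{j\ge1},\qquad q^*=-Fx^*,\qquad q_k=-(rFv,\dots,r^{k-1}Fv,\ r^k\lambda w,\ 0,\dots).$$
Then $G_k\to0$, and $G_k$ vanishes on the first $k-1$ blocks. So the first condition in (2.7) holds. Using $1-r^2=1/\Omega$, we compute
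$$h_k=r^{2k}(\lambda C_1-\Omega),\qquad h_k-h_{k+1}=r^{2k}e,$$
$$a(G_k,q_k)=r^{2k}(\lambda^2-\lambda C_2)=r^{2k}e\,\Omega/s .$$
In case (a) we have $e=0$. In case (b) we have $\rho\,\Omega/s\le1$ for all $\rho\in\Lambda$. Hence (2.7) holds in both cases, and Lemma 2.5 gives a chain with solution $x^*$.

*Case (c).* Consider the kernel $B^*$, the operator $F^{-1}$ and the parameters $\{1/\rho:\rho\in\Lambda\}$. For these data the vectors $Fv,w$ are normalized as in (4.6) and give the pair $(C_2,C_1)$. With $s'=1/s$ we have
$$C_2+s'C_1=2\sqrt{s'\Omega},\qquad C_2>s'C_1,\qquad 1/\rho_-=s'/\Omega .$$
The computation for case (b) therefore gives a chain $(B^*,\psi)$ for these parameters, with solution $(r^jFv)_j$.

Put $\varphi(x)=\psi^*(Bx)$, where $\psi^*$ is the Fenchel conjugate. Then $q\in\partial_\eta\varphi(x)$ if and only if $x\in B^{-1}\partial\psi(q)$. Consequently
$$J_\rho(y)=y-\rho J'_{1/\rho}(y/\rho),$$
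where $J'$ is the proximal mapping of $(B^*,\psi)$. So $(B,\varphi)$ is a chain, and (2.2) has the solution $x^*=-(r^jv)_j$.

In every case $\operatorname{dist}(x^*,E_n)=r^n\|x^*\|>0$. Lemma 2.4 completes the proof. □

Algorithm 3.1 uses a single parameter $\rho$. For blockwise data, therefore, varying the parameter within $\Lambda$ cannot improve the rate.

**Corollary 4.1** *Consider all known linear kernels with constants $\sigma,\delta$, and all convex $\varphi$.*

*(i) Let $0<\theta<\pi/2-\alpha$ and $1/\mu\in\Lambda$. Over all $m$-strongly monotone, $\mu$-Lipschitz operators $F$, the optimal rate is*
$$r=\frac{\sin(\theta/2)}{\cos(\alpha+\theta/2)}.$$

*(ii) Let $F=mI$ and $\rho_+=\rho<1/m$. The optimal rate is the positive root of*
$$r^2+\frac{2r}{\tau}\sqrt{m\rho}+m\rho=1.$$

**Proof** (i) Split $\Delta F$ and $B\Delta x$ into components parallel and orthogonal to $\Delta x$. This gives
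$$a(\Delta F,\Delta x)\ge(m\sigma-\mu\delta\sin\theta\sin\alpha)\|\Delta x\|^2=\mu\delta\cos(\alpha+\theta)\|\Delta x\|^2 .$$
Also $\|\Delta x-\Delta F/\mu\|^2\le2(1-\cos\theta)\|\Delta x\|^2$. By (2.4) and (4.1),
$$\omega(1/\mu)\le1+\frac{\sin^2(\theta/2)}{\cos\alpha\cos(\alpha+\theta)}=\frac1{1-r^2}.$$
On $V=\mathbb R^2$, let $B/\delta$ and $F/\mu$ be the rotations through $\alpha$ and $-\theta$. Then
$$\omega(s)=1+\frac{1-2s\mu\cos\theta+s^2\mu^2}{4s\mu\cos\alpha\cos(\alpha+\theta)},$$
whose minimum is $1/(1-r^2)$. Both bounds now follow from Theorem 4.1.

(ii) Here (2.4) gives $\omega(s)\le1+\tau^2(1-sm)^2/(4sm)$, with equality for the rotation $B$ above. This bound decreases on $(0,1/m]$ and meets $s/\rho$ at one point of $(\rho,1/m)$. For the rotation, that point minimizes $\Omega(s)$. Substituting $s=\rho/(1-r^2)$ gives $\tau(1-r^2-m\rho)=2r\sqrt{m\rho}$. Apply Theorem 4.1 with this $s$. □

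We turn to hidden kernels. The next theorem assumes neither linearity of $\eta$ nor convexity of $\varphi$.

**Theorem 4.2** *Let $0<\theta<\pi/2-\alpha$ and $1/\mu\in\Lambda$. Consider all $m$-strongly monotone, $\mu$-Lipschitz $F$, and all admissible pairs $(\eta,\varphi)$ with a hidden kernel with constants $\sigma,\delta$. Each such problem has a unique solution, and the optimal rate is*
$$r=\frac{1+\sin\alpha}{\cos\alpha}\,\tan\frac\theta2 .$$
*Algorithm 3.2 has error at most $2r^n\|x^*\|$. Every method with $n$ calls has error at least $r^n\|x^*\|>0$ on some problem with a linear kernel and convex $\varphi$.*

**Proof** Put $L=(1+\sin\alpha)/\cos\alpha$, $t=\tan(\theta/2)$ and $s=1/\mu$. Then $r=Lt<1$.

Take $q\in\partial_\eta\varphi(x)$ and $q'\in\partial_\eta\varphi(y)$, and put $\Delta q=q-q'$. Adding the subgradient inequalities gives $\langle\Delta q,\eta(x,y)\rangle\ge0$. For $x\neq y$, the angle between $\eta(x,y)$ and $\Delta x$ is at most $\alpha$. Hence
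$$2s\langle\Delta q,\Delta x\rangle\ge-2s\sin\alpha\,\|\Delta q\|\|\Delta x\|\ge-\sin\alpha\,(\|\Delta x\|^2+s^2\|\Delta q\|^2).$$
This says that $\|\Delta x-s\Delta q\|\le L\|\Delta x+s\Delta q\|$, so $2J_s-I$ is $L$-Lipschitz. Similarly,
$$2s\langle\Delta F,\Delta x\rangle\ge\cos\theta\,(\|\Delta x\|^2+s^2\|\Delta F\|^2)$$
shows that $(I-sF)(I+sF)^{-1}$ is $t$-Lipschitz.

In the variable $v+sFv$, Algorithm 3.2 therefore iterates an $r$-contraction. Its fixed point equation is $v=J_s(v-sFv)$, which is (2.2). The upper bound follows from $\|\Delta x\|\le\|\Delta x+s\Delta F\|\le2\|\Delta x\|$.

For the lower bound let $V=\mathbb R^2$, and let $(e_j,f_j)$ be the standard basis of block $j$. Let $F/\mu$ rotate each oriented plane $(e_j,f_j)$ through $\theta$. Let $B/\delta$ rotate each of the interlaced planes $(f_j,e_{j+1})$ through $\alpha$, and put $Be_1=\sigma e_1$. Define
$$x^*=\sum_{j\ge1}r^j(e_j-tf_j),\qquad q^*=-Fx^*=-\mu\sum_{j\ge1}r^j(e_j+tf_j),$$
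$$G_k=\mu\sum_{j\ge k}r^j(tf_j+re_{j+1}).$$
The vector $q_k=q^*+G_k$ lies in
$$\operatorname{span}\{e_1,f_1,\dots,f_{k-1},e_k\}\subset E_k .$$
This span contains $E_{k-1}$, is invariant under $B$, and is orthogonal to $G_k$. Hence $a(G_k,\cdot)$ vanishes on $E_{k-1}$ and at $q_k$.

For $j\ge k$, the components of $G_k$ and $x^*$ in the plane $(f_j,e_{j+1})$ are $\mu r^j(t,r)$ and $r^j(-t,r)$. Their contribution to $a(G_k,x^*)$ is
$$\mu\delta r^{2j}\big[(r^2-t^2)\cos\alpha-2tr\sin\alpha\big]=0,$$
because $L^2-1=2L\tan\alpha$. So $h_k=0$, and (2.7) holds for every $\rho>0$. Since $\operatorname{dist}(x^*,E_n)=r^n\|x^*\|$, Lemmas 2.5 and 2.4 complete the proof. □

**Remark 4.1** The least value of (1.1) is $\tau\sin\theta$. The rates in Theorem 4.2 and Corollary 4.1(i) equal this value multiplied by
$$\frac{1+\sin\alpha}{1+\cos\theta}\qquad\text{and}\qquad\frac{\cos\alpha}{\cos\alpha+\cos(\alpha+\theta)},$$
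respectively. Both numbers lie strictly between $1/2$ and $1$.

For small parameters, hiding the kernel changes the order of $1-r$.

**Theorem 4.3** *Let $\sigma<\delta$, $F=mI$ and $\rho_+=\rho<1/m$. Over all hidden linear kernels with constants $\sigma,\delta$ and all convex $\varphi$, the optimal rate is the root $r\in(0,1)$ of*
$$(1-r)^{1+\beta}(1+r)^{1-\beta}=m\rho .$$
*Algorithm 3.3 has error at most $\sqrt2\,\tau(m\rho)^{-1}r^{n-1}\|x^*\|$. Every method with $n$ calls has error at least $\tau^{-1}r^n\|x^*\|>0$ on some problem of the class.*

**Proof** Extend the sequences of Algorithm 3.3 by $x_k=q_k=0$ for $k\le0$. For every integer $k<n$,
$$x_k-r^2x_{k-1}=-\rho\sum_{j\le k}b_{k-j}r^{k-j}q_j .$$
The constant sequences $x^*$ and $q^*=-mx^*$ satisfy the same relation, since $1-r^2=m\rho P_\beta(r)$. Hence so do $X_k=x_k-x^*$ and $G_k=q_k-q^*$.

Put $u_k=r^{-k}G_k$ for $k<n$ and $u_k=0$ for $k\ge n$. This sequence is summable, and Lemma 2.3 gives
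$$\sum_{k<n}r^{-2k}a(G_k,X_k-r^2X_{k-1})\le0 .$$
The terms with $k\le0$ add up to $-m\,a(x^*,x^*)$. The term with $k=1$ is at least $r^{-2}D_1+a(G_1,x^*)$. By (2.6), each later term is at least $r^{-2k}D_k-r^{-2k+2}D_{k-1}$. Therefore
$$r^{-2n+2}D_{n-1}\le m\,a(x^*,x^*)-a(G_1,x^*)=-a(q_1,x^*).$$
Since $x_1=J_\rho(0)$ and $x^*=J_\rho((1-m\rho)x^*)$, we have $\rho\|q_1\|=\|x_1\|\le2\tau\|x^*\|$.

The last call gives $X_n-(1-m\rho)X_{n-1}=-\rho G_n$. Applying (2.6) once more,
$$\rho\sigma\|G_n\|^2\le D_{n-1}\le\frac{2\delta\tau}{\rho}\,r^{2n-2}\|x^*\|^2 .$$
The error of the output is $\|G_n\|/m$. This proves the upper bound.

For the lower bound put $\Gamma=P_{1-\beta}=\sum_{k\ge0}\gamma_kz^k$, with $\gamma_k=0$ for $k<0$. Its boundary values have argument $\pm\alpha$. Let $H$ be the closed real span of the functions $e_j(t)=e^{ijt}$, $j\ge1$, in $L^2(|\Gamma(e^{it})|\,dt/2\pi)$. The Gram–Schmidt process identifies $H$ with $\ell^2$ so that $E_k=\operatorname{span}\{e_1,\dots,e_k\}$. Define
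$$a(u,v)=\frac\delta{2\pi}\operatorname{Re}\int_{-\pi}^{\pi}u(t)\overline{v(t)}\,\Gamma(e^{it})\,dt .$$
Then $a(u,u)=\sigma\|u\|^2$ and $|a(u,v)|\le\delta\|u\|\|v\|$. So $a$ comes from a linear kernel with constants $\sigma,\delta$. Moreover,
$$a(e_j,e_l)=\delta\gamma_{l-j},$$
which is $0$ for $l<j$ and $\delta$ for $l=j$.

Put $\lambda=mr/(1-r)$ and
$$\xi_k=\sum_{j>k}r^je_j,\qquad x^*=\xi_0,\qquad q^*=-mx^*,\qquad G_k=m\xi_k-\lambda r^ke_k .$$
Then $G_k\to0$ and $a(G_k,\cdot)$ vanishes on $E_{k-1}$. The vector $q_k=q^*+G_k$ lies in $E_k$, and its coefficient of $e_k$ is $-(m+\lambda)r^k$. Hence
$$a(G_k,q_k)=\delta r^{2k}\lambda(m+\lambda)=\delta r^{2k}\frac{m^2r}{(1-r)^2}.$$
Since $a(r^je_j,x^*)=\delta r^{2j}\Gamma(r)$, we also have
$$h_k=\delta r^{2k}\Gamma(r)\Big(\lambda-\frac{mr^2}{1-r^2}\Big),\qquad h_k-h_{k+1}=\delta r^{2k}\Gamma(r)\,mr .$$
Equation (3.4) says that $\Gamma(r)(1-r)^2=m\rho$. Thus $h_k-h_{k+1}=\rho\,a(G_k,q_k)>0$, and (2.7) holds for all parameters up to $\rho$.

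Finally, $\xi_n=r^ne^{int}x^*$, so $\|\xi_n\|=r^n\|x^*\|$. For $v\in E_n$,
$$\sigma\|\xi_n\|^2=a(\xi_n,x^*-v)\le\delta\|\xi_n\|\,\|x^*-v\| .$$
Hence $\operatorname{dist}(x^*,E_n)\ge\tau^{-1}r^n\|x^*\|$. Lemmas 2.5 and 2.4 complete the proof. □

**Example 4.1** Let $\alpha=\theta=\pi/6$, with all parameters allowed. The best value of (1.1) is about $0.577$. The optimal rate is about $0.464$ for a hidden kernel and $0.366$ for a known linear kernel.

**Example 4.2** Let $\tau=2$ and $F=mI$, so that $\beta=1/3$. The factor (1.1) is at least 1 whenever $m\rho\le1/2$. Consider linear kernels and convex functions, with parameters at most $\rho$. As $m\rho\to0$, Corollary 4.1(ii) and Theorem 4.3 give
$$1-r\sim\tfrac12(m\rho)^{1/2}\quad\text{(known kernel)},\qquad 1-r\sim\tfrac1{\sqrt2}(m\rho)^{3/4}\quad\text{(hidden kernel)}.$$

**Remark 4.2** The lower bound of Theorem 4.3 also applies to the larger class of all admissible pairs. The matching upper bound uses linearity of the kernel. We do not determine the optimal small-parameter rate for nonlinear kernels.
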